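# Non-Parametric Estimation from Partial Rankings by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel estimator of Lebanon and Mao (2008) is practical because a certain sum over two cosets of the symmetric group can be evaluated in time independent of the number of items. We give a short proof of this result. Summing an auxiliary quantity in its two possible orders produces a closed form for every pair of partial ranking types, and all the original complexity bounds follow from it. A brief sampling argument also recovers the bias, variance and consistency results.

**Keywords:** ranked data, Mallows kernel, double counting

## 1. Introduction

A ranker facing a long list of items usually sorts them into a few ordered groups and leaves each group unordered. With $n=4$ items, two such responses are

$$A=3|1,2,4,\qquad B=1,2|3,4. \tag{1}$$

Six full rankings are compatible with $A$ and four with $B$. To determine how much probability an observation of $B$ lends to the event $A$, the estimator of Lebanon and Mao (2008) sums the Mallows kernel over all 24 pairs. For large $n$ the number of pairs is prohibitive.

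The central result of their paper is that this sum can nevertheless be computed at a cost that does not depend on $n$ (their Proposition 6, Table 1 and Proposition 10). Their proof decomposes inversions to eliminate one of the two summations. The remaining summation is carried out for rankings with two groups, using a four-way split of the ranks and two inductions. The other cases of the table are said to be similar and are not written out.

Fligner and Verducci (1986) had earlier summed the kernel over a single top-$k$ ranking, and Huang et al. (2012) relate such single sums to riffled independence. Lomeli et al. (2019) approximate the double sum by Monte Carlo methods.

The closest work is in algebra. Up to a multiplicity, the double sum is the inversion generating function of a double coset, and a product formula for that function is known. Williamson (2011, Section 2.1) derives it for Coxeter groups from the theory of minimal representatives, Kilmoyer's theorem on intersections of parabolic subgroups, and Howlett's factorization theorem. Karp and Thomas (2022) give the corresponding count over finite fields. The identity in Proposition 2 below is therefore not new. Our contribution is its proof, which we have not found in the literature, and the resulting treatment of the estimator. It has the following features.

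(1) One argument covers all pairs of ranking types.

(2) It uses no double coset theory and no $q$-binomial identities. The only ingredient is the count of inversions by insertion, which we prove.

(3) It yields all nine entries of the complexity table, with arithmetic operations counted at unit cost as specified in Appendix A.

Sections 2 and 3 set up the notation and evaluate a single sum. Section 4 contains the main result, and Section 5 treats the statistical properties.

## 2. Partial Rankings and Disagreements

A permutation $\pi\in\mathfrak S_n$ gives item $x$ the rank $\pi(x)$. A partial ranking $A=A_1|\cdots|A_r$ is an ordered partition of the items into nonempty blocks, and its type is $\lambda=(|A_1|,\ldots,|A_r|)$. Two items in the same block are *tied*. Otherwise $A$ *orders* them, the item in the earlier block coming first.

We identify $A$ with the set of permutations obtained by ordering each block. This set is the coset $\mathfrak S_\lambda\pi$, where $\pi$ is any member of $A$ and $\mathfrak S_\lambda$ permutes the ranks belonging to each block among themselves. Thus $|A|=\prod_i\lambda_i!$. A permutation is regarded as a partial ranking without ties.

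**Definition 1** *For partial rankings $A$ and $B$, let $d(A,B)$ be the number of pairs of items that $A$ and $B$ order in opposite ways. Pairs tied in either ranking are not counted.*

On permutations $d$ is Kendall's tau, a metric that is unchanged by relabeling the items.

**Definition 2** *The refinement of $A=A_1|\cdots|A_r$ by $B=B_1|\cdots|B_s$ is the partial ranking $F$ whose blocks are the nonempty sets $A_i\cap B_j$, listed in lexicographic order of $(i,j)$.*

In words, $F$ follows $A$ and consults $B$ to break ties. For the rankings in (1) we have $d(A,B)=2$ and $F=3|1,2|4$. This operation is the projection of one face on another due to Tits (1974), and Fagin et al. (2006) use it to compare partial rankings.

## 3. The Mallows Kernel and its Sum over One Coset

Fix $c>0$ and put $q=e^{-c}$. We write

$$[j]=1+q+\cdots+q^{j-1}=\frac{1-q^j}{1-q},\qquad w(A)=\prod_{i=1}^r\,[1][2]\cdots[\lambda_i].$$

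The following fact is standard. It is Corollary 1 of Lebanon and Mao (2008) in our notation, and the insertion argument goes back to Rodrigues (1839).

**Proposition 1** *For a partial ranking $A$ and a permutation $\tau$,*

$$\sum_{\sigma\in A}q^{d(\sigma,\tau)}=w(A)\,q^{d(A,\tau)}.$$

**Proof** The pairs ordered by $A$ contribute $d(A,\tau)$ to $d(\sigma,\tau)$ for every $\sigma\in A$. Build the order of $\sigma$ on each block by inserting the items of the block one at a time, in the order of $\tau$. The $j$-th item goes ahead of $0,1,\ldots,$ or $j-1$ of those already inserted, creating exactly that many disagreements with $\tau$. Each $\sigma\in A$ arises from exactly one sequence of choices, so the sum factors, and the $j$-th item of each block contributes $[j]$. ■

Taking a single block shows that the Mallows model $q^{d(\sigma,\tau)}/\psi(c)$ centered at $\tau$ has normalization $\psi(c)=[1][2]\cdots[n]$. Given observed partial rankings $B^{(1)},\ldots,B^{(m)}$, the estimator of Lebanon and Mao (2008, Equation 13) assigns to $A$ the probability

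$$\hat g(A)=\frac1m\sum_{i=1}^m K(A,B^{(i)}),$$

where

$$K(A,B)=\frac{Z(A,B)}{\psi(c)\,|B|},\qquad Z(A,B)=\sum_{\sigma\in A}\sum_{\tau\in B}q^{d(\sigma,\tau)}.$$

## 4. Efficient Computation and Double Counting

Applying Proposition 1 to $Z(A,B)$ leaves the sum $\sum_{\tau\in B}q^{d(A,\tau)}$, and evaluating this sum is the difficult step of the original proof. The idea is to replace $A$ by its refinement $F$. This leaves the difficult sum unchanged, while summing in the opposite order becomes trivial.

**Proposition 2** *Let $A,B$ be partial rankings of any types, and let $F$ be the refinement of $A$ by $B$. Then*

$$Z(A,B)=q^{d(A,B)}\,w(A)\,w(B)\,\frac{|F|}{w(F)}. \tag{2}$$

**Proof** The ranking $F$ adds to $A$ only comparisons that agree with $B$. Hence $d(F,B)=d(A,B)$, and $d(F,\tau)=d(A,\tau)$ for every $\tau\in B$. Every pair tied in $F$ is tied in $B$, so $d(\sigma,B)=d(F,B)=d(A,B)$ for every $\sigma\in F$.

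Now evaluate $Z(F,B)$ by Proposition 1, once summing first over $\sigma\in F$ and once summing first over $\tau\in B$:

$$w(F)\sum_{\tau\in B}q^{d(A,\tau)}\;=\;Z(F,B)\;=\;w(B)\,|F|\,q^{d(A,B)}.$$

Multiply by $w(A)/w(F)$. By Proposition 1, the left side becomes $Z(A,B)$. ■

For the rankings in (1), formula (2) gives $Z(A,B)=2q^2[2]^2[3]$, which at $q=1$ counts the 24 pairs. In general, (2) evaluates the sum that remains in Proposition 6 of Lebanon and Mao (2008). The formula in the proof of their Proposition 10 is the case in which $A$ and $B$ have two blocks each.

The independence from $n$ now comes from cancellation. List the items as $x_1,\ldots,x_n$, block by block of $A$. Among $x_l,\ldots,x_n$, let $a_l$, $b_l$ and $f_l$ be the numbers of items that share a block with $x_l$ in $A$, $B$ and $F$ respectively, counting $x_l$ itself.

**Proposition 3** *Let $A$ have $r\ge2$ blocks, let $B$ have $s$ blocks, and put $k=n-|A_r|$. Then*

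$$K(A,B)=q^{d(A,B)}\prod_{l=1}^{k}\frac{[a_l]}{[n-l+1]}\cdot\frac{[b_l]}{b_l}\cdot\frac{f_l}{[f_l]}. \tag{3}$$

*This expression can be computed in $O(k+s)$ operations, and in $O(k)$ operations if $r=2$ or $s=2$.*

**Proof** Along a block of size $u$, the corresponding count takes the values $u,u-1,\ldots,1$. Therefore

$$\frac{w(A)}{\psi(c)}=\prod_{l=1}^n\frac{[a_l]}{[n-l+1]},\qquad \frac{w(B)}{|B|}=\prod_{l=1}^n\frac{[b_l]}{b_l},\qquad \frac{|F|}{w(F)}=\prod_{l=1}^n\frac{f_l}{[f_l]},$$

and (2) gives (3) with the product extended to $l=n$. For $l>k$, all of $x_l,\ldots,x_n$ lie in $A_r$. Then $a_l=n-l+1$ and $b_l=f_l$, so the $l$-th factor equals 1. The integers appearing in (3) are computed within the stated bounds in Appendix A. ■

The excluded case $r=1$ is trivial, since then $K(A,B)=1$. Specializing Proposition 3 gives Table 1.

| type of $A$ \ type of $B$ | $(1,n-1)$ | $(1,\ldots,1,n-t)$ | $(t,n-t)$ |
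|---|---|---|---|
| $(1,n-1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $(1,\ldots,1,n-k)$ | $O(k)$ | $O(k+t)$ | $O(k)^\dagger$ |
| $(k,n-k)$ | $O(k)$ | $O(k)^\dagger$ | $O(k)^\dagger$ |

Table 1: Operations needed for one term $K(A,B)$ of the estimator. Lebanon and Mao (2008) state $O(k+t)$ for the entries marked $\dagger$, and the same bounds as here for the others.

## 5. Bias and Variance of the Estimator

The statistical results of Lebanon and Mao (2008, Propositions 7–9) can also be obtained together. Let $\pi_1,\ldots,\pi_m$ be drawn independently from a distribution $p$ and observed as $B^{(i)}=\mathfrak S_\gamma\pi_i$. Write $\hat p(\pi)=\hat g(\{\pi\})$, and for a set $U$ of permutations put $\mathrm{sp}(U)=\max_{x\in U}\sum_{y\in U}d(x,y)$.

**Proposition 4** *(a) If $|p(\pi)-p(\tau)|\le M\,d(\pi,\tau)$ for all $\pi,\tau$, then*

$$|\mathrm{bias}\,\hat p(\pi)|\le -M\frac{\psi'(c)}{\psi(c)}+M\frac{\mathrm{sp}(\mathfrak S_\gamma)}{|\mathfrak S_\gamma|},\qquad \mathrm{Var}\,\hat p(\pi)\le\frac{p(\pi)}{m|\mathfrak S_\gamma|}+\frac{M\,\mathrm{sp}(\mathfrak S_n)}{m|\mathfrak S_\gamma|^2}.$$

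*For fully ranked data the second term of the bias bound vanishes, and*

$$\mathrm{Var}\,\hat p(\pi)\le\frac{p(\pi)\psi(2c)-M\psi'(2c)}{m\,\psi^2(c)}.$$

*(b) For fully ranked data and any $p$, we have $\mathsf E(\hat p(\pi)-p(\pi))^2\le n^2e^{-2c}+1/m$. In particular, $\hat p$ is pointwise consistent when $m\to\infty$ and $n=o(e^c)$.*

**Proof** Draw $T$ from the Mallows model centered at $\pi$, and then draw $R$ uniformly from $\mathfrak S_\gamma T$. The law of $R$ is $W(\rho)=K(\{\pi\},\mathfrak S_\gamma\rho)$, and $W\le1/|\mathfrak S_\gamma|$. Since $\hat p(\pi)$ is the average of the values $W(\pi_i)$,

$$\mathrm{bias}\,\hat p(\pi)=\mathsf E\,p(R)-p(\pi),\qquad m\,\mathrm{Var}\,\hat p(\pi)\le\sum_\rho p(\rho)W(\rho)^2. \tag{4}$$

(a) The bias is at most $M\,\mathsf E\,d(\pi,T)+M\,\mathsf E\,d(T,R)$ in absolute value. The first expectation is $-\psi'(c)/\psi(c)$. By invariance under relabeling, the second is the mean distance from the identity to an element of $\mathfrak S_\gamma$, which is at most $\mathrm{sp}(\mathfrak S_\gamma)/|\mathfrak S_\gamma|$.

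For the variance, (4) gives

$$m\,\mathrm{Var}\,\hat p(\pi)\le p(\pi)\sum_\rho W(\rho)^2+M\sum_\rho d(\pi,\rho)W(\rho)^2.$$

As $W\le1/|\mathfrak S_\gamma|$ and $\sum_\rho W(\rho)=1$, the two sums are at most $1/|\mathfrak S_\gamma|$ and $\mathrm{sp}(\mathfrak S_n)/|\mathfrak S_\gamma|^2$. For full rankings $W(\rho)=q^{d(\pi,\rho)}/\psi(c)$, and the sums equal $\psi(2c)/\psi^2(c)$ and $-\psi'(2c)/\psi^2(c)$.

(b) Both $p$ and $W$ take values in $[0,1]$. By (4), the variance is at most $1/m$, and the absolute bias is at most $\Pr(R\ne\pi)=1-1/\psi(c)$. Since $[j]\le1/(1-q)$, this probability is at most $1-(1-q)^n\le nq$. ■

Part (b) dispenses with two hypotheses of the original consistency statement, namely Lipschitz continuity and $n=o(\sqrt m)$.

## 6. Discussion

Earlier derivations of the double sum analyze its terms, either by splitting inversions into cases or by factoring each element of a double coset. The proof of Proposition 2 avoids that analysis by comparing $A$ with a finer ranking whose members all have the same number of disagreements with $B$.

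The restriction to particular ranking types then plays no role, and (3) applies equally to rating scales with many levels. Formula (2) also gives the exact value of the averaged Mallows kernel $Z(A,B)/(|A||B|)$ considered by Lomeli et al. (2019), whenever both arguments are ordered partitions of the full set of items.

## Appendix A. Operation Counts

Lebanon and Mao (2008) do not name a machine model, but they count arithmetic on numbers such as $t!$ and $e^{-jc}$ at unit cost. Accordingly, we charge one unit for an arithmetic operation (including integer remainder), an evaluation of $e^{-jc}$, or an array access.

A ranking is stored so that its $l$-th item, the block containing a given item, and the total size of its first $j$ blocks are available in constant time. For the types in Table 1 these are read directly from a representative $\pi$ and its inverse. If only the lists of leading items are supplied, the required block indices are found in $O(k+t)$ steps: assign $x_1,\ldots,x_k$ to the last block of $B$, and then overwrite the entries of the $t$ leading items of $B$.

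**Proof of the bounds in Proposition 3** For $l\le k$, define $i_l$ and $j_l$ by $x_l\in A_{i_l}\cap B_{j_l}$. All indices $h,l$ below range over $1,\ldots,k$.

*The product.* We have

$$a_l=|A_1|+\cdots+|A_{i_l}|-l+1,\qquad b_l=|B_{j_l}|-\#\{h<l:j_h=j_l\},$$

$$f_l=\#\{h\ge l:i_h=i_l,\ j_h=j_l\}.$$

Keep one counter for each block of $B$. A forward scan of $x_1,\ldots,x_k$ gives the $b_l$, and a backward scan of each of $A_1,\ldots,A_{r-1}$ gives the $f_l$. Before a scan, clear only the counters it will visit. The product thus takes $O(k)$ operations.

*The exponent.* In a pair counted by $d(A,B)$, the item preferred by $A$ is some $x_l$ with $l\le k$. Count the items that $B$ puts before $x_l$, and discard those that $A$ does not put after $x_l$. This gives

$$d(A,B)=\sum_{l=1}^k\big(|B_1|+\cdots+|B_{j_l-1}|\big)-N,\qquad N=\#\{(h,l):i_h\le i_l,\ j_h<j_l\}.$$

If $r=2$, then $N$ counts the pairs in $A_1$ that are not tied in $B$. So $N=\binom k2-\sum_l(f_l-1)$, which takes $O(k)$ operations.

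For general $r$ we use the familiar device of packing counters into one integer (see, for example, Kirkpatrick and Reisch, 1984). Put $z=k+2$, tabulate $z,z^2,\ldots,z^s$, and form the running sums $X_i=\sum_{h:\,i_h\le i}z^{j_h}$. Reducing $X_i$ modulo $z^j$ leaves exactly the terms with $j_h<j$, because their total is at most $kz^{j-1}<z^j$. Each such term is $1$ modulo $z-1$, and there are fewer than $z-1$ of them. Hence

$$N=\sum_{l=1}^k\Big(\big(X_{i_l}\bmod z^{j_l}\big)\bmod(z-1)\Big).$$

This takes $O(k+s)$ operations, which is $O(k)$ when $s=2$. ■

In eight entries of Table 1 we have $r=2$ or $s=2$, and all the integers above have $O(\log n)$ bits. Only the central entry uses longer integers, of $O(t\log(k+2))$ bits. If integers are restricted to $O(\log n)$ bits, merge sort computes $N$ for that entry in $O(k\log k)$ steps, again independently of $n$.

This sensitivity to the cost model belongs to the original statement. For $k=t=n-1$ the central entry amounts to computing Kendall's tau in linear time, whereas the best bound we know with $O(\log n)$-bit words is $O(n\sqrt{\log n})$ (Chan and Pătraşcu, 2010).
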